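# Which Gates Let a Node's Information Through Unchanged?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Errica, Bacciu and Micheli showed that a node representation can cross a graph unaltered, using an aggregator tailored to that representation. We ask whether a single instance of their Gated-GIN can do so for all values on all graphs. The answer depends on the arithmetic of the exponent $\alpha$ with which the gate saturates. If $\alpha$ is algebraic, networks of a fixed size reach every accuracy on all of $\mathbb R^d$. If $\alpha$ is transcendental, or if the gate saturates faster than every power (as the logistic sigmoid does), a receiver with $N$ nonlinear units recovers at most $3^N$ values, and accuracy $\varepsilon$ on the unit cube takes $\Theta(d\log(1/\varepsilon))$ neurons. For pure power gates, zero error is attainable if and only if $\alpha$ is algebraic and has no negative real Galois conjugate. The same classification decides when sums can emulate mean aggregation, and it gives the optimal size of that emulation for ReLU networks.

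## 1 Introduction

A Graph Neural Network (GNN) moves information by one edge per layer, so the simplest long-range task is to copy a vector from one node to all the others. Errica, Bacciu and Micheli [1] considered this task in the paper that introduced Gated-GIN, a model that adds gates and edge states to sum aggregation. Their Theorem 3 gives, for each vector $h$, an aggregator that spreads $h$ unchanged. The aggregator contains a Kronecker delta centered at $h$, so the value to be sent is built into the network.

We exchange the quantifiers: *can one network spread every value on every graph?* The obstacle is multiplicity. A node that hears $x$ from $m$ neighbors receives $mx$, and $m$ is unbounded.

The definition in [1] leaves the gate function $\sigma$ open, and this choice turns out to decide the question. For the gates with $\sigma(-t)=\frac12(1+t)^{-\alpha}$, we prove the following trichotomy.

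| Exponent $\alpha$ | Examples | What one network can spread |
|---|---|---|
| algebraic, no negative real conjugate | $1$ (softsign), $\frac12$, $\sqrt[3]2$ | all of $\mathbb R^d$, exactly |
| algebraic, with a negative real conjugate | $\sqrt2$, $\frac{1+\sqrt5}2$ | all of $\mathbb R^d$, to any accuracy at fixed size, but never exactly |
| transcendental | $\pi$, $e$ | only bounded sets; error $\varepsilon$ on $[0,1]^d$ costs size $\Theta(d\log\frac1\varepsilon)$ |

The division between algebraic and transcendental exponents holds for every gate with a power-law expansion. The logistic sigmoid behaves as in the last row.

## 2 Related Works

Gated-GIN combines the Graph Isomorphism Network (GIN) [2] with the Gated Graph Neural Network (GG-NN) [3]. Its analysis of context spreading builds on [4].

The closest results to ours are those of Rosenbluth, Tönshoff and Grohe [5] on ReLU networks with sum aggregation. They prove that such networks cannot approximate the neighborhood mean when features are unbounded. For features in $[0,1]^d$ they achieve error $\varepsilon$ with size $O(d/\varepsilon)$, and they leave open whether a cheaper construction exists. We show that the optimal size is $\Theta(d\log(1/\varepsilon))$. We also extend their impossibility result to products, edge states and the usual smooth activations, and we identify the gates for which it fails. The use of stars with a growing number of identical leaves comes from their work.

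Saturation at high degree also underlies the limitations of sigmoid and tanh networks in [6] and the zero-one law for sum aggregation in [7]. Messages that depend on their target, which our constructions use, are studied in [8]. Recurrent GNNs are far more powerful when inputs are finitely represented and the running time may grow with the input [9]. Here inputs are real, and the delay does not depend on the graph.

We borrow two further ideas. Iterated tent maps are due to Telgarsky [10], who also approximated division by ReLU networks on bounded domains [11]. Polynomials with positive coefficients that vanish at a given algebraic number are studied in [12]; we obtain them from Pólya's theorem [13].

## 3 Model

We first recall the architecture, and then define the gates and the tasks.

**Notation.** Graphs are finite, simple and undirected, and they have no edge attributes. Node $v$ has attribute $x_v$ and neighborhood $\mathcal N(v)$. Each edge carries two states $h_{uv}$ and $h_{vu}$. An MLP is a feedforward network of affine and ReLU neurons, with skip connections allowed as in [5]. Unmarked norms are maximum norms. A function is *piecewise smooth* if it is $C^\infty$ on each of finitely many closed intervals that cover $\mathbb R$. The *conjugates* of an algebraic number are the complex roots of its minimal polynomial over $\mathbb Q$.

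### 3.1 Definition

**Node convolution.** Following [1], $h^0_v$ is an MLP of $x_v$, and

$$s_v^k=\sum_{u\in\mathcal N(v)}h_u^{k-1}\odot h_{uv}^{k-1},\qquad h_v^k=(1-z_v^k)\odot h_v^{k-1}+z_v^k\odot\phi_V\big(\kappa h_v^{k-1}\odot r_v^k+s_v^k\big).$$

Here $\phi_V$ is an MLP and $\kappa$ is a real parameter, written $1+\epsilon_V$ in [1]. Each of $z_v^k$ and $r_v^k$ is obtained by applying $\sigma$ to an affine function of $[\kappa h_v^{k-1},s_v^k]$. The output $y_v^k$ consists of $d$ designated coordinates of $h_v^k$.

**Edge convolution.** The state $h^0_{uv}$ is a constant, and

$$h_{uv}^k=(1-z_{uv}^k)\odot h_{uv}^{k-1}+z_{uv}^k\odot\phi_E\big([h_{uv}^{k-1}\odot r_{uv}^k,h_u^{k-1},h_v^{k-1}]\big).$$

Here $z^k_{uv}$ and $r^k_{uv}$ apply $\sigma$ to affine functions of $[h_{uv}^{k-1},h_u^{k-1},h_v^{k-1}]$. Weights are arbitrary reals. The Gated-GINs we construct share weights across layers, whereas our lower bounds allow them to vary.

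**Gates.** A *gate* is a piecewise smooth $\sigma:\mathbb R\to[0,1]$ with $\sigma(t)+\sigma(-t)=1$. It has *index* $\alpha\in(0,\infty)$ if there are reals $c_0\ne0,c_1,c_2,\dots$ such that, for every $J$,

$$\sigma(-t)=\sum_{j<J}c_jt^{-\alpha-j}+O(t^{-\alpha-J})\qquad(t\to+\infty).\tag{1}$$

It has index $\infty$ if $\sigma(-t)=O(t^{-J})$ for every $J$.

The logistic sigmoid, the hard sigmoid and the Gaussian distribution function have index $\infty$. The rescaled arctangent has index $1$, and Student's distribution function with $\nu$ degrees of freedom has index $\nu$. The *power gate* $\sigma_\alpha$, of index $\alpha$, is defined by $\sigma_\alpha(-t)=\frac12(1+t)^{-\alpha}$ for $t\ge0$. In particular, $\sigma_1(t)=\frac12+\frac12\frac{t}{1+|t|}$ is the softsign gate.

**Tasks.** Let $K\subseteq\mathbb R^d$ be nonempty and let $0\le\varepsilon<\infty$.

* *Relaying.* In a connected graph, a source has attribute $(x,1)$ and all other nodes have attribute $0$. Let $D(v)$ be the distance of $v$ from the source. A network relays $K$ with delay $\tau$ and error $\varepsilon$ if $\|y_v^{D(v)+\tau}-x\|\le\varepsilon$ for all such graphs, all $x\in K$ and all $v$ other than the source.
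* *Averaging.* A network averages $K$ in $L\ge1$ layers with error $\varepsilon$ if, on every graph with attributes in $K$, the output $y_v^L$ of each non-isolated node is within $\varepsilon$ of the mean of its neighbors' attributes.

For relaying we put $L=\tau+2$. The *size* of a network is the number of neurons in its first $L$ layers, where a shared layer is counted at each use.

## 4 Theoretical Analysis

We begin with the softsign gate, for which relaying needs no delay. Take $h_v^0=x_v\in\mathbb R^{d+1}$, $h_{uv}\equiv\mathbf 1$, $\kappa=0$ and $\phi_V(s)=2s$. Let every coordinate of $z_v$ equal $\sigma_1(1-s_{d+1})$, where $s_{d+1}$ is the last coordinate of the sum. A node stays at $0$ before layer $D(v)$. At that layer it receives $s=m(x,1)$ for some $m\geq1$, so $z_v=\frac1{2m}$ and its state becomes exactly $(x,1)$.

Other gates need a longer computation, which we describe in a small programming language. Suppose that every node $u$ holds a *register* $(X_u,M_u)\in\mathbb R^d\times\mathbb R$. A *local program* at $v$ is a finite list of scalar lines, $d$ of which are outputs. Each line is one of the following:

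* an affine combination of earlier lines;
* $\sigma$ applied to an earlier line;
* an earlier line multiplied by $\sum_{u\in\mathcal N(v)}g(X_u,M_u)$, for some MLP $g$.

**Lemma 1.** *For every gate and every local program there are Gated-GINs that output the value of the program at $v$*

1. *at a fixed layer, for the registers $(x_u,1)$;*
2. *at layer $D(v)+\tau$ of a relaying instance, for a fixed $\tau$ and registers $(M_ux,M_u)$ with integers $M_u\ge1$.*

*Their architectures do not depend on the real constants in the program.*

*Proof.* Let $F,G$ be MLPs and let $A,A'$ be linear maps. We first show that Gated-GIN realizes the recursion

$$e_v^k=G(q_v^{k-1}),\qquad q_v^k=F\Big(q_v^{k-1},\ e_v^{k-1}\odot\sum_{u\in\mathcal N(v)}Aq_u^{k-1},\ \sigma(A'q_v^{k-1})\Big),\tag{2}$$

where $e_v^0=\mathbf 1$ and $q_v^0$ is an MLP of $x_v$.

Put $h_v=(q_v,Aq_v,\mathbf 1)$, $h_{uv}=(0,e_v,0)$ and $\kappa=2$. Give the third block of $r_v$ the preactivation $A'q_v$. Give all other gates the preactivation $0$, and hence the value $\frac12$. The argument of $\phi_V$ is then

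$$\Big(q_v,\ \ Aq_v+e_v\odot\textstyle\sum_uAq_u,\ \ 2\sigma(A'q_v)\Big).$$

An affine map recovers from it the old state and the three arguments of $F$. We let $\phi_V$ return twice the desired new state minus the old state, and we define $\phi_E$ in the same way. This gives (2).

Now allot coordinates of $q$ to the register, to each value $g(X_v,M_v)$ used by the program, and to each line. Recompute the values of $g$ and the lines at every layer. For a product line, $G$ copies the earlier line into $e_v$ and $A$ selects the coordinate of $g$. If the registers of the neighbors of $v$ are constant from layer $k_0$ on, then by induction line $i$ is correct from layer $k_0+2i$ on. Constant registers give the first statement.

For the second, initialize each register to the node's attribute and update it by

$$(X,M)_v^k=(X,M)_v^{k-1}+o_v^{k-1}\sum_{u\in\mathcal N(v)}(X,M)_u^{k-1},\qquad o_v^k=\mathrm{ReLU}(1-M_v^{k-1}),$$

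where $o_v$ fills $d+1$ coordinates of $e_v$. By induction, $M_v^k$ is a nonnegative integer, $X_v^k=M_v^kx$, and $M_v^k>0$ exactly when $k\ge D(v)$. The register of $v$ is therefore constant from layer $D(v)+1$ on, and we may take $k_0=D(v)+2$. ∎

In both tasks the desired output is $\xi/\mu$, where

$$\xi=\sum_{u\in\mathcal N(v)}X_u,\qquad \mu=\sum_{u\in\mathcal N(v)}M_u\ge1.$$

It remains to divide. Multiplication by $t$ turns $t^b$ into $t^{b+1}$, while the tail of the gate turns it into $t^{-\alpha b}$, provided that $b>0$. We need to reach the exponent $-1$. For instance, if $\alpha=(3+\sqrt5)/2$, then $\alpha(3-\alpha)=1$ and $(t^3\cdot t^{-\alpha})^{-\alpha}=1/t$.

**Lemma 2.** *Let $\sigma$ have algebraic index $\alpha$. There are $C,\eta>0$ and a function $R(t)$, built from constants by affine combinations, applications of $\sigma$ and multiplications by $t$, such that*

$$|tR(t)-1|\le Ct^{-\eta}\qquad(t\ge1).$$

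*If $\sigma=\sigma_\alpha$ and $\alpha$ has no negative real conjugate, one can have $R(t)=1/t$ for all $t\ge1$.*

*Proof.* Choose an integer $k\ge0$ such that $\beta=\alpha+k$ has no negative real conjugate, and put

$$\psi(t)=\frac{1}{c_0\,\alpha(\alpha+1)\cdots(\alpha+k-1)}\sum_{i=0}^k(-1)^i\binom ki\sigma(-t-i).$$

For $k=0$ the denominator is $c_0$. The $k$-th difference in this formula sends $t^{-\gamma}$ to $\gamma(\gamma+1)\cdots(\gamma+k-1)\,t^{-\gamma-k}(1+O(1/t))$. Hence (1) with $J=k+1$ gives $\psi(t)=t^{-\beta}(1+O(1/t))$.

Let $p\in\mathbb Z[z]$ be the minimal polynomial of $-\beta$, scaled to have integer coefficients and a positive leading coefficient. It has no root in $[0,\infty)$. Thus $p(z)=(z+\beta)q(z)$ for a real polynomial $q$ that is positive on $[0,\infty)$. Pólya's theorem [13] states that, for such a $q$ and all large $\ell$, every coefficient of $(1+z)^\ell q(z)$ is positive. Write

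$$(1+z)^\ell q(z)=\sum_{j=1}^nb_jz^{j-1},\qquad(1+z)^\ell p(z)=\sum_{j=0}^na_jz^j.$$

Comparing coefficients gives $a_n=b_n$, $a_j=b_j+\beta b_{j+1}$ for $1\le j<n$, and $a_0=\beta b_1$. In particular, the integers $a_j$ are positive. Define

$$f_n(t)=t^{a_n},\qquad f_j(t)=t^{a_j}\psi(f_{j+1}(t))\quad(1\le j<n),\qquad R(t)=t^{a_0-1}\psi(f_1(t)).$$

Let $\eta=\min_jb_j>0$. Downward induction gives $f_j(t)=t^{b_j}(1+O(t^{-\eta}))$, and so $tR(t)=1+O(t^{-\eta})$. Since $R$ is continuous, the bound holds on all of $[1,\infty)$ with a suitable $C$.

For the last claim, take $\beta=\alpha$ and use $\psi(t)=2\sigma_\alpha(1-t)$ instead. This equals $t^{-\alpha}$ on $[1,\infty)$. Hence $f_j(t)=t^{b_j}\ge1$ and $R(t)=1/t$ there. ∎

**Theorem 1.** *Let $\sigma$ have algebraic index $\alpha$. For each of the two tasks there is a single Gated-GIN architecture, with fixed $L$, that admits for every $\varepsilon>0$ weights solving the task on $\mathbb R^d$ with error $\varepsilon$. If $\sigma=\sigma_\alpha$ and $\alpha$ has no negative real conjugate, both tasks can be solved on $\mathbb R^d$ with error $0$.*

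*Proof.* In the exact case, $\xi R(\mu)=\xi/\mu$ is a local program.

In general, fix an integer $p\ge1/\eta$. For a weight $\lambda\ge1$ put

$$\Lambda=\lambda\sum_{u\in\mathcal N(v)}(1+\|X_u\|_1),\qquad T=\mu\Lambda^p.$$

A local program can multiply by $\mu$, by $\Lambda$ and by the coordinates of $\xi$, and therefore also by $T$. So it can compute

$$y=\xi\Lambda^pR(T)=\frac\xi\mu\,TR(T).$$

Since $T\ge\Lambda^p\ge1$ and $\Lambda\ge\lambda\|\xi\|$, we have

$$\|y-\xi/\mu\|\le\|\xi\|\,CT^{-\eta}\le C\|\xi\|/\Lambda\le C/\lambda.$$

Apply Lemma 1 with $\lambda=\max(1,C/\varepsilon)$. ∎

For the lower bounds we use one family of graphs per task. For relaying, the source and a receiver $w$ are the two nodes on one side of $K_{2,m}$. For averaging, $w$ is the center of a star and has a fixed attribute in $K$, while its $m$ leaves have attribute $x$.

By symmetry, all neighbors of $w$ have the same state, and so do the corresponding edges. The first $L$ layers thus unfold into a single straight-line program in $(m,x)$, made of constants, additions, multiplications and activations. This program makes sense for real $m$, and its output $y(m,x)=y_w^L$ is continuous.

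Call a line *own* if it is computed in a node convolution of $w$, after the aggregation. The outputs are own lines, and the following holds.

> (★) Every operand of an own line is a constant, an earlier own line, or a *message*, that is, the product of $m$ with some line.

Let $N$ be the number of own lines that are activations, gates included. It is at most the size of the network.

**Theorem 2.** *Let the index of $\sigma$ be transcendental or infinite. For every Gated-GIN and every $L$ there is a set $Y\subset\mathbb R^d$ of at most $3^N$ points with the following property. For each $x$, as $m\to\infty$, either $\|y(m,x)\|\to\infty$ or $y(m,x)$ converges to a point of $Y$.*

*Consequently, if the network solves either task on $K$ with error $\varepsilon$, then $K$ is bounded. If $\varepsilon=0$, then $|K|\le3^N$. If $K=[0,1]^d$ and $\varepsilon>0$, then $N\ge d\log_3\frac1{2\varepsilon}$.*

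*Proof.* Let $\alpha$ be the index if it is finite, and any positive transcendental number otherwise. Every activation $\rho$ of the network is piecewise smooth and satisfies, for all $J$,

$$\rho(t)=P_\pm(t)+\sum_{j<J}c_j^\pm|t|^{-\alpha-j}+O(|t|^{-\alpha-J})\qquad(t\to\pm\infty),\tag{3}$$

where $P_\pm$ are polynomials and the $c_j^\pm$ may vanish.

*Exponents.* Let $S$ consist of $0$ and the numbers $P(-\alpha)$, where $P\in\mathbb Z[z]$ has a positive leading coefficient. None of the latter numbers is $0$, because $\alpha$ is transcendental. Hence:

* (S1) $S$ contains $1$ and is closed under addition, and a sum of two elements of $S$ is $0$ only if both are $0$.
* (S2) If $\beta\in S\setminus\{0\}$ and $i\ge0$ is an integer, then $-(\alpha+i)\beta\in S\setminus\{0\}$. Indeed, this replaces $P(z)$ by $(z-i)P(z)$.

Let $\mathcal A$ be the set of functions $f(m)$ such that, for every $J$, $f$ equals a finite sum $\sum_{\gamma\in S}f_\gamma m^\gamma$ up to $O(m^{-J})$ as $m\to\infty$. The coefficients $f_\gamma$ with $\gamma>-J$ are determined by $f$. We write $[f]$ for the coefficient of $m^0$.

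Members of $\mathcal A$ are polynomially bounded. By (S1), $\mathcal A$ is a ring and $f\mapsto[f]$ is a ring homomorphism with $[m]=0$. A function that agrees with some member of $\mathcal A$ up to $O(m^{-J})$, for every $J$, is itself in $\mathcal A$. If $f\in\mathcal A$ has a nonzero coefficient, it has a leading term: $f=cm^\beta(1+O(m^{-\delta}))$ with $c\ne0$, $\beta\in S$ and $\delta>0$. In particular, every $f\in\mathcal A$ either tends to $\pm\infty$ or equals $[f]+O(m^{-\delta})$ for some $\delta>0$.

*Activations.* We claim that for every $f\in\mathcal A$,

$$\rho(f)\in\mathcal A\qquad\text{and}\qquad[\rho(f)]\in\big\{\rho([f]),\ P_+([f]),\ P_-([f])\big\}.\tag{4}$$

Suppose first that $g=f-[f]$ is $O(m^{-\delta})$. If all coefficients of $g$ vanish, then $\rho(f)=\rho([f])+O(m^{-J})$ for all $J$, since $\rho$ is locally Lipschitz. Otherwise $g$ eventually has constant sign. A one-sided Taylor expansion then gives, for every $I$,

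$$\rho(f)=\rho([f])+\sum_{1\le i<I}\rho_ig^i+O(m^{-I\delta}).$$

As $[g^i]=[g]^i=0$, in both cases $\rho(f)\in\mathcal A$ and $[\rho(f)]=\rho([f])$.

Suppose next that $f\to\pm\infty$. Then $|f|=cm^\beta(1+\theta)$ with $c>0$, $0<\beta\in S$ and $\theta=O(m^{-\delta})$. A truncation of the binomial series of $(1+\theta)^{-\alpha-j}$ is a polynomial in $\theta$, hence in $fm^{-\beta}$. So, up to $O(m^{-J})$, the function $|f|^{-\alpha-j}$ is a finite linear combination of the functions

$$m^{-(\alpha+j+i)\beta}f^i,\qquad i\ge0.$$

By (S2), each of these lies in $\mathcal A$ and has constant term $0$. Now (3) gives $\rho(f)\in\mathcal A$ and $[\rho(f)]=P_\pm([f])$. This proves (4).

*The receiver.* Fix $x$. By (4), every line lies in $\mathcal A$, and so every message has constant term $[m][f]=0$. By (★), the constant terms of all own lines are determined once we know which alternative of (4) holds at each of the $N$ activations. Hence $[y(\cdot,x)]$ lies in a set $Y$ of at most $3^N$ points that does not depend on $x$. This proves the first claim.

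If the error is at most $\varepsilon$ and $x\in K$, then $y(m,x)$ is bounded on the integers. It therefore converges to a point of $Y$ within $\varepsilon$ of $x$. So $K$ is covered by $3^N$ cubes of side $2\varepsilon$, and the remaining claims follow. ∎

The proof uses only (★) and (3). It applies to every sum-aggregating message-passing network built from affine maps, products, $\sigma$, ReLU, tanh, the logistic sigmoid, GELU, SiLU, ELU and softplus. This includes GIN and GG-NN with those activations. Although the states are real, the bounded outputs of the receiver reveal at most $\log_23$ bits per nonlinear unit in the limit of many parallel paths.

This rate is attained up to a constant factor, and ReLU units suffice.

**Theorem 3.** *For every gate and every $0<\varepsilon\le\frac14$, both tasks can be solved on $[0,1]^d$ with error $\varepsilon$ and size $O(d\log\frac1\varepsilon)$. Relaying needs no delay.*

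*Proof.* We construct an MLP with $O(n)$ neurons that computes $X/M$ within $2^{-n-1}$ whenever $M\ge1$ and $0\le X\le M$. Let $\operatorname{clip}(Z,c)=\max(-c,\min(Z,c))$. Define forwards

$$Z_0=2X-M,\qquad Z_{j+1}=2|Z_j|-M,$$

and then backwards

$$w_n=0,\qquad w_j=\operatorname{clip}\Big(Z_j,\frac{1+w_{j+1}}2\Big).$$

The ratios $\zeta_j=Z_j/M$ lie in $[-1,1]$ and satisfy $|\zeta_j|=(1+\zeta_{j+1})/2$. Since $M\ge1$, the number $Z_j$ has the sign of $\zeta_j$ and at least its modulus. Therefore

$$\zeta_j=\operatorname{clip}\Big(Z_j,\frac{1+\zeta_{j+1}}2\Big).$$

The function clip is $1$-Lipschitz in $c$, so $|w_j-\zeta_j|\le\frac12|w_{j+1}-\zeta_{j+1}|$. Thus $(1+w_0)/2$ is within $2^{-n-1}$ of $X/M$.

Take $n=\lceil\log_2(1/\varepsilon)\rceil$ and use one copy of this MLP per coordinate. For averaging, apply it to $\sum_{u\in\mathcal N(v)}(x_u,1)$. For relaying, start from the attributes and apply it to $(X,M)^k_v=\sum_{u\in\mathcal N(v)}(X,M)_u^{k-1}$. At layer $D(v)$ this vector is $(Mx,M)$, where $M\ge1$ counts the shortest paths from the source. Both networks are instances of (2) with $e_v\equiv\mathbf 1$. ∎

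**Corollary 1.** *For $0<\varepsilon\le\frac14$, the least size of a ReLU network with sum aggregation that averages $[0,1]^d$ with error $\varepsilon$ is $\Theta(d\log\frac1\varepsilon)$. The same holds, in both tasks, for Gated-GINs whose gate has transcendental or infinite index.*

*Proof.* The construction of Theorem 3 uses only sums and ReLU MLPs. The lower bound is Theorem 2, together with the remark that follows it. ∎

**Corollary 2.** *Let $\sigma$ have index $\alpha\in(0,\infty]$. Gated-GINs with gate $\sigma$ approximate every ReLU network with mean aggregation to every additive accuracy, uniformly over all graphs without isolated nodes and all real attributes, if and only if $\alpha$ is algebraic.*

*Proof.* Necessity follows from Theorem 2. For sufficiency, give each simulated layer its own block of coordinates in (2). Each block runs the local program of Theorem 1, with the features produced by the previous block as $X_u$ and with $M_u=1$, and then applies the MLP of that layer. As in Lemma 1, the blocks become constant one after another within a fixed number of layers. The mean is $1$-Lipschitz in the maximum norm and every MLP is Lipschitz. Hence the final error is $O(1/\lambda)$, uniformly in the input. ∎

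### 4.1 On spreading without any error

Theorem 1 handles $\alpha=\sqrt2$ by finite differences, which shift the exponent but leave a small error. We now show that no construction can remove that error. The idea is to conjugate the whole computation by an automorphism of $\mathbb C$ that makes all powers positive. The conjugated program cannot divide, and so it forgets $x$ as $m\to0$.

**Theorem 4.** *For the gate $\sigma_\alpha$ and either task, the following are equivalent:*

1. *some Gated-GIN solves the task on $\mathbb R^d$ with error $0$;*
2. *some Gated-GIN solves the task on $[0,1]^d$ with error $0$;*
3. *$\alpha$ is algebraic and has no negative real conjugate.*

*Proof.* Theorem 1 shows that 3 implies 1, and clearly 1 implies 2. Assume 2. By Theorem 2, $\alpha$ is algebraic. Suppose that it has a real conjugate $-a<0$. Setting all other coordinates of $x$ to $0$, we obtain a program satisfying (★) with scalar output $y(m,x)=x$ for all integers $m\ge1$ and all $x\in[0,1]$.

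*Step 1: an identity on an open set.* We use Hardy's theorem [14]: a real function on a half-line, built from the variable and constants by arithmetic operations, $\exp$ and $\log$, is eventually positive, eventually negative or eventually zero.

Fix $x$. By induction, every line is eventually such a function of $m$, because each preactivation eventually has constant sign and the activation is then given by one formula. Since $y(m,x)-x$ vanishes on the integers, it vanishes for all large real $m$. The closed sets

$$\{x\in[0,1]:y(m,x)=x\text{ for all real }m\ge k\},\qquad k=1,2,\dots,$$

therefore cover $[0,1]$. By Baire's theorem, one of them contains an interval. So $y(m,x)=x$ on a nonempty open set $U\subset(0,\infty)\times(0,1)$.

Shrink $U$ so that each preactivation is nonnegative throughout $U$ or nonpositive throughout $U$. Each ReLU is then linear on $U$. Each gate is an affine function of $f^{-\alpha}$, where $f\geq1$ is $1$ plus or minus its preactivation. On $U$ we thus have a program made of constants, additions, multiplications and *power lines* $g=f^{-\alpha}$ with $f>0$. It still satisfies (★).

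*Step 2: conjugation.* Choose a rational point $(m_0,x_0)\in U$, and expand every line as a power series in $m-m_0$ and $x-x_0$. The field isomorphism $\mathbb Q(\alpha)\to\mathbb Q(-a)$ with $\alpha\mapsto-a$ extends to an automorphism of $\mathbb C$. Apply it to all coefficients, and denote the result by a star. This is a ring homomorphism of formal series that fixes $m$ and $x$. Hence it preserves sums, products and the identity $y=x$.

For a power line, let $f_0,g_0\neq0$ be the values of $f,g$ at $(m_0,x_0)$. Then

$$g=g_0\sum_{i\ge0}\binom{-\alpha}{i}\Big(\frac f{f_0}-1\Big)^i,\qquad\text{so}\qquad g^*=g_0^*\sum_{i\ge0}\binom ai\Big(\frac{f^*}{f_0^*}-1\Big)^i.$$

By induction, all starred series converge on a common polydisc around $(m_0,x_0)$. After shrinking it, every power line satisfies $|f^*/f_0^*-1|<1$ and

$$g^*=g_0^*\exp\big(a\log(f^*/f_0^*)\big).\tag{5}$$

The constants $f_0^*$ and $g_0^*$ do not depend on $x$.

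*Step 3: continuation to $m=0$.* Fix a real $x$ with $(m_0,x)$ in the polydisc, and substitute $m=m_0/(1+\zeta)$. We extend the starred lines holomorphically in $\zeta$, one at a time. We maintain an open set $\Omega$, star-shaped about $0$, that contains all but countably many rays from $0$.

Initially $\Omega=\mathbb C\setminus(-\infty,-1]$. Sums and products require no change. At a power line, $f^*$ is holomorphic on $\Omega$ and nonzero at $0$, so it has at most countably many zeros. Replace $\Omega$ by the set of its points $\zeta$ for which the segment $[0,\zeta]$ contains no zero. This set is open and star-shaped, and only countably many rays are lost. The logarithm in (5) extends to it, and so does $g^*$. By the identity theorem, $y^*=x$ on the final set $\Omega$.

Let $\zeta\to\infty$ along a ray in $\Omega$, so that $m\to0$. By induction every starred line has a finite limit. Only power lines need checking:

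* If $f^*\to0$, then $|g^*|=|g_0^*|\,|f^*/f_0^*|^a\to0$, because $a$ is real and positive.
* If $f^*\to\ell\ne0$, the logarithm in (5) converges to one of the countably many logarithms of $\ell/f_0^*$.

It follows that every message tends to $0$. By (★) and induction on the own lines, the limit of each own line belongs to a countable set that does not depend on $x$. But the limit of $y^*$ is $x$, which ranges over an interval. This is a contradiction. ∎

## 5 Conclusions

We have determined when a single Gated-GIN can spread an arbitrary node value over every graph. With logistic gates it can deliver only finitely many values unchanged, and each further bit of accuracy costs a constant number of neurons. A power-law gate removes this limit exactly when its index is algebraic. For pure power gates, the conjugates of the index decide whether the error can be zero.

These results concern exact real arithmetic and unbounded degrees, and the general construction produces large intermediate values. The contrast most relevant to applications is the simplest one: the logistic gate cannot undo multiplicities, whereas the softsign gate does so within one layer. It remains open to classify gates whose tails contain logarithmic factors, and networks that mix several finite indices.
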